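\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\call}{\mathbf{call}}
\newcommand{\ret}{\mathbf{ret}}
\newcommand{\han}{\mathbf{handle}}
\newcommand{\thr}{\mathbf{throw}}
\newcommand{\nx}{\mathbf{noexc}}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\Mc}{M_{\call}}
\newcommand{\Mn}{M_{\nx}}
\newcommand{\Mw}{M_{\mathbf{wf}}}
\newcommand{\lnext}{\mathord{\bigcirc}}
\newcommand{\cnext}{\mathord{\bigcirc}_{\chi}}
\newcommand{\cback}{\mathord{\ominus}_{\chi}}
\newcommand{\lm}{\mathord{\vdash}}
\newcommand{\rmk}{\mathord{\dashv}}
\newcommand{\blank}{\mathord{\sqcup}}
\newcommand{\blk}[1]{\langle #1\rangle}

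\title{Non-Recursive Succinctness of Operator Precedence Temporal Logic over a Matrix with One Empty Cell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiari, Mandrioli and Pradella introduced the operator precedence temporal logic OPTL and translated the nested word logic NWTL into it with linear growth. We study the opposite direction on finite words, requiring a translation to be correct on all words compatible with the precedence matrix. We fix a matrix with five labels and one empty cell, which describes programs where certain procedures are never aborted by an exception. Over this matrix it is $\Sigma^0_2$-complete to decide whether an OPTL formula has an NWTL equivalent, for some division of the letters into calls, returns and internal actions. The length of the shortest equivalent is not bounded by any function computable with an oracle for the halting problem. For every fixed division the problem is undecidable and the gap is non-recursive, and the corresponding problem for LTL is $\Sigma^0_1$-complete. One occurrence of the matching next operator suffices for these results. Over the original matrix of OPTL, changed only to forbid unmatched returns, the NWTL problem has no primitive recursive decision procedure. Both completeness results need the empty cell: over complete matrices the LTL problem is decidable and the NWTL problem is recursively enumerable.
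\end{abstract}

\section{Introduction}

The classical theory of regular languages gives a full account of when a specification can be moved to a weaker formalism. Linear temporal logic (LTL) has the power of first-order logic \cite{Kamp}, and one can decide whether a finite automaton defines a first-order language \cite{MP}. A specification written with automata or in monadic second-order logic can therefore be rewritten in LTL whenever this is possible at all, and the cost has a computable bound.

The verification of procedural programs has added further levels to this picture. Visibly pushdown automata (VPAs) \cite{AM} match calls with returns, and NWTL \cite{NWTL} is a temporal logic that captures first-order logic on their nested words. Floyd's operator precedence languages \cite{Floyd} form a strictly larger family \cite{CM}, in which a single event, such as an exception, can terminate many calls. Chiari, Mandrioli and Pradella \cite{CMP18,CMP20} designed the logic OPTL for them. They gave a model checking construction of exponential size and a linear translation from NWTL, and observed that the inclusion of NWTL in OPTL is strict. Later they placed OPTL strictly inside the first-order complete logic POTL \cite{CMP22}.

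Strictness leaves open whether the translation from NWTL can be reversed on those OPTL formulas that do have an NWTL equivalent. Can one recognize these formulas, and how long can their translations be? A precedence matrix is a partial function, and both OPTL formulas and the automata they are checked against are interpreted on the words \emph{compatible} with it. Two specifications are thus interchangeable in model checking exactly when they agree on compatible words. This is the notion of equivalence that we use.

Definability under a promise on the input has been studied with finite automata as the target. Segoufin and Vianu \cite{SV} considered it for well-formed XML documents. B\'ar\'any, L\"oding and Serre \cite{BLS} proved that one can decide whether a VPA agrees with a finite automaton on all well-matched words. The work closest to ours is by Kopczy\'nski \cite{Kop}. He proved that regular and first-order separability of visibly pushdown languages are undecidable, and hence so is regularity under a visibly pushdown promise given with the input. We borrow from him the idea of hiding structure by padding. From Szymanski and Williams \cite{SW} and Hunt \cite{Hunt} we take the idea of dividing the verification of a computation between two context-free conditions. Our result on LTL belongs to this line, with a promise that is fixed and consists of one empty cell. Our main results concern targets that have a stack of their own. They reach the second level of the arithmetical hierarchy, whereas regular separability is recursively enumerable. Non-recursive trade-offs between descriptions go back to Meyer and Fischer \cite{MF}; we know of no earlier one between temporal logics for procedural programs.

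After the background of Section~\ref{sec:bg}, Section~\ref{sec:code} shows how exceptions can make parts of a word unreadable for every VPA. Section~\ref{sec:main} contains the main construction. It uses the matrix $\Mc$ of \cite{CMP18}, extended by a label for procedures that no exception may abort. Over this matrix, having an NWTL equivalent is $\Sigma^0_2$-complete when the translation may choose which letters are calls and returns, and undecidable for every fixed choice. Having an LTL equivalent is $\Sigma^0_1$-complete. In each case the succinctness gap is non-recursive. In Section~\ref{sec:wf} we return to the four labels of $\Mc$ and assume only that every return has a call. Even then, having an NWTL equivalent cannot be decided in primitive recursive time. Section~\ref{sec:complete} treats complete matrices, and Section~\ref{sec:concl} concludes.

\section{Operator Precedence Words and Their Logics}\label{sec:bg}

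Let $AP$ be a finite set of propositions and $\Sigma\subseteq AP$ a set of \emph{structural labels}. A \emph{letter} is a subset of $AP$ with exactly one structural label. Unless stated otherwise, $AP=\Sigma\cup\{\pp\}$. We write $\call$ for the letter $\{\call\}$ and $\call_\pp$ for $\{\call,\pp\}$, and similarly for the other labels. Formulas are interpreted on finite nonempty words. A word of length $n$ has positions $1,\dots,n$, and two more positions $0$ and $n+1$ labeled $\#$.

An \emph{operator precedence matrix} is a partial function $M\colon(\Sigma\cup\{\#\})^2\to\{\lessdot,\doteq,\gtrdot\}$. It drives the following parser, which is the max-automaton of \cite{CMP18}. The stack holds positions, and initially contains only $0$. Let $i$ be on top and let $j$ be the first unread position. If their labels are related by $\lessdot$, the parser reads $j$ and pushes it. If they are related by $\doteq$, it reads $j$ and replaces $i$ by $j$. If they are related by $\gtrdot$, it pops $i$ without reading $j$. The parser stops when $i=0$ and $j=n+1$, and it \emph{blocks} if it meets an empty cell before that. A word is \emph{compatible} with $M$ if the parser does not block. The matrix is \emph{complete} if it has no empty cell. The \emph{chain relation} $\chi(i,j)$ holds if a pop uncovers $i$ while $j$ is the first unread position.

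\begin{figure}[ht]
\[
\begin{array}{r|ccccc}
 & \call & \nx & \ret & \han & \thr\\ \hline
\call & \lessdot & \lessdot & \doteq & \lessdot & \gtrdot\\
\nx   & \lessdot & \lessdot & \doteq & \lessdot & \\
\ret  & \gtrdot & \gtrdot & \gtrdot & \lessdot & \gtrdot\\
\han  & \lessdot & \lessdot & \gtrdot & \lessdot & \lessdot\\
\thr  & \gtrdot & \gtrdot & \gtrdot & \gtrdot & \gtrdot
\end{array}
\]
\caption{The matrix $\Mn$. In addition, $\#\lessdot a$ and $a\gtrdot\#$ for every label $a$.}
\label{fig:matrix}
\end{figure}

We use three matrices. The matrix $\Mn$ is shown in Figure~\ref{fig:matrix}. Deleting the row and the column of $\nx$ gives the complete matrix $\Mc$ of \cite{CMP18}. Thus $\nx$ is a call to a procedure that is guaranteed not to be aborted by an exception. For example, $\call\ \han\ \nx^m\,\ret^n\,\thr$ is compatible with $\Mn$ iff $n\ge m$. The third matrix, $\Mw$, is $\Mc$ with the cell $(\#,\ret)$ emptied. Its compatible words are those without unmatched returns.

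\smallskip\noindent\textbf{OPTL.}
By LTL we mean the logic with Boolean connectives and the linear next, back, until and since operators. We write $\lnext$ for next, and $\Diamond$ and $\Box$ for eventually and always. OPTL extends LTL by matching, summary and hierarchical operators. Our formulas use only the matching ones. The \emph{matching next} $\cnext\varphi$ holds at $i$ if some $j$ satisfies $\chi(i,j)$ and $\varphi$ holds at the largest such $j$. The \emph{matching back} $\cback\varphi$ holds at $j$ if some $i$ satisfies $\chi(i,j)$ and $\varphi$ holds at the smallest such $i$. A word satisfies a formula if the formula holds at position $1$.

\smallskip\noindent\textbf{Nested words.}
A \emph{tagging} declares each letter to be a call, a return or an internal action. It turns every word into a nested word, whose relation $\mu$ matches each return with the latest call not yet matched, if there is one. A tagging need not respect the names of the labels. We denote by $\tau_\pp$ the tagging whose only call is $\call_\pp$ and whose only return is $\ret_\pp$.

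A VPA for a tagging pushes one symbol at each call, pops one at each return, and does not access the stack at internal actions. On an empty stack, a return reads a bottom symbol. Acceptance is by final state. We do not need the syntax of NWTL, but only the following known facts.
\begin{enumerate}
\item[(F1)] LTL and first-order logic with $<$ define the same word languages, with primitive recursive translations \cite{Kamp}. It is decidable whether a regular language is one of them \cite{MP}.
\item[(F2)] NWTL and first-order logic with $<$, $\mu$ and the tags define the same sets of finite nested words. Every NWTL formula can be effectively turned into a VPA \cite{NWTL}, and every VPA into a deterministic one \cite{AM}.
\item[(F3)] Every OPTL formula can be effectively turned into an operator precedence automaton accepting its compatible models \cite{CMP18,CMP20}. Such an automaton can be determinized \cite{LMPP}, and so converted into a deterministic pushdown automaton. In particular, satisfiability and equivalence of OPTL formulas over a given matrix are decidable.
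\end{enumerate}

\begin{definition}
A \emph{visible specification} is an LTL formula, or a tagging together with an NWTL formula or a VPA. It is \emph{equivalent} over $M$ to an OPTL formula $\varphi$ if the two agree on every word compatible with $M$.
\end{definition}

By (F1) and (F2), every visible specification defines the language of a deterministic VPA, and an LTL formula can be rewritten in NWTL under any tagging. The \emph{size} of a specification is the length of its description over a fixed finite alphabet. We use only that the specifications of a given size are finitely many and can be listed.

\section{Hiding Structure from Visibly Pushdown Automata}\label{sec:code}

Both of our constructions work on words over an auxiliary finite set $B$ of \emph{symbols}, which are then encoded as program executions. Each symbol is either an \emph{opener} or a \emph{closer}, and either \emph{marked} or \emph{hidden}. For an opener $a$, let $\mathit{in}(a)$ be $\call_\pp$ if $a$ is marked and $\call$ if it is hidden. For a closer $b$, let $\mathit{out}(b)$ be $\ret_\pp$ if $b$ is marked and $\ret$ if it is hidden.

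\begin{definition}
A \emph{block code} assigns to the symbols $b\in B$ distinct integers $\nu(b)\ge7$ and \emph{blocks}
\[
\blk{b}=\call\ \han^{\nu(b)}\ \ret\ y_b .
\]
In the \emph{body} $y_b$, every $\han$ directly follows a letter labeled $\call$. The body of a marked opener contains one $\call_\pp$, that of a marked closer contains one $\ret_\pp$, and $\pp$ occurs nowhere else. The \emph{pads} are
\begin{gather*}
P_1=\call\ \han^2\ \ret,\qquad P_2=\call\ \han^3\ \ret,\qquad P_3=\call\ \han^4\ \thr\ \ret,\\
P_4=\call\ \han^5\ \call\ \thr\ \ret,\qquad P_5=\call\ \han^6\ \nx\ \ret\ \ret,
\end{gather*}
where $P_5$ is omitted if $\nx\notin\Sigma$. An \emph{encoding} of $b_1\cdots b_n\in B^+$ is any word obtained from $\blk{b_1}\cdots\blk{b_n}$ by inserting pads before, between and after the blocks.
\end{definition}

In an encoding no $\ret$ is followed by $\han$, so every $\ret$ and every $\thr$ is popped by the next letter. Inspection of Figure~\ref{fig:matrix} then gives a simple description of the parser.
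\begin{itemize}
\item A letter labeled $\call$ or $\nx$ \emph{opens a frame}. The frame is \emph{protected} if the next letter is $\han$.
\item A letter labeled $\ret$ \emph{closes} the topmost frame. If there is no frame, the parser blocks over $\Mw$ and continues over $\Mn$.
\item A $\thr$ \emph{discards} frames until the topmost one is protected or none is left. The parser blocks if it has to discard a frame opened by $\nx$.
\end{itemize}
The parser blocks in no other case. Pads and the prefixes $\call\ \han^{\nu(b)}\,\ret$ never block and leave the frames as they were, so only the bodies matter.

If the frame opened at $i$ is closed at $j>i+1$, then $\cnext$ leads from $i$ to $j$ and $\cback$ leads from $j$ to $i$. If that frame is never closed, then $\cnext$ leads from $i$ to a $\thr$, to the final $\#$, or nowhere. From a position labeled $\ret$ it leads nowhere.

\begin{lemma}\label{lem:fo}
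Given a block code and a first-order sentence on words over $B$, one can compute, primitive recursively, an LTL formula that holds exactly on the encodings of the models of the sentence.
\end{lemma}

\begin{proof}
Call blocks and pads \emph{codewords}, and call an occurrence of $\call\ \han\ \han$ an \emph{anchor}. In a concatenation of codewords, the anchors occur exactly at the beginnings of the codewords, and the length of the run of $\han$ identifies the codeword. A word is therefore such a concatenation iff it begins with an anchor and every anchor begins a codeword that is followed by an anchor or by the end of the word. This condition is first-order, and so is the property of being the first position of a block $\blk b$. Relativize the given sentence to the first positions of blocks, conjoin the condition, and apply (F1).
\end{proof}

The next lemma says that, after suitable padding, a VPA counts hidden symbols no better than a finite automaton does.

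\begin{lemma}\label{lem:pump}
Fix a block code, a tagging and a deterministic VPA $\mathcal A$. There are a number $\omega\ge1$ and a morphism $\eta$, mapping each word of $B^+$ to one of its encodings, such that for all hidden $b\in B$, all $z,z'\in B^*$ and all $i\ge\omega$,
\[
\mathcal A\text{ accepts }\eta(z\,b^{i}z')\iff\mathcal A\text{ accepts }\eta(z\,b^{i+\omega}z').
\]
\end{lemma}

\begin{proof}
Let the \emph{height} $h(y)$ of a word be its number of calls minus its number of returns, according to the tagging. We use the fact that a map $f$ of an $N$-element set into itself satisfies $f^{i+N!}=f^i$ for all $i\ge N$.

Suppose first that all pads have height $0$. Comparing $P_1$ with $P_2$ gives $h(\han)=0$. Comparing $P_1$ with $P_3$ gives $h(\thr)=0$, and comparing $P_3$ with $P_4$ gives $h(\call)=0$. Then $P_1$ gives $h(\ret)=0$, and $P_5$, if present, gives $h(\nx)=0$. So the block of a hidden symbol consists of internal actions and acts only on the state. Take $\eta(b)=\blk b$ and $\omega=N!$, where $N$ is the number of states.

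Otherwise let $P$ be a pad with $h(P)\neq0$, and let $K$ be the maximal length of a block. Put $\eta(b)=\blk bP^K$, and let $c$ be the maximal length of the words $\eta(b)$. View the stack as resting on infinitely many bottom symbols, and call the state together with the top $c$ symbols the \emph{surface} of a configuration. Reading $\eta(b)$ inspects only the surface.

If $h(P)>0$, then $h(\eta(b))\ge0$ for every $b\in B$. Reading $\eta(b)$ replaces the top $c$ symbols by at least $c$ symbols, so the old surface determines the new one.

If $h(P)<0$, then $h(\eta(b))\le0$ for every $b\in B$, so every suffix of every $\eta(z)$ has height at most $c$. The number of non-bottom symbols on the stack is the largest height of a suffix of the input read so far. Hence the surface reached after $\eta(z)$ determines the whole configuration.

In both cases, a deterministic finite automaton whose states are surfaces accepts exactly those $z$ for which $\mathcal A$ accepts $\eta(z)$. Take $\omega=N!$, where $N$ is the number of surfaces.
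\end{proof}

\section{Translating OPTL into LTL and NWTL}\label{sec:main}

In this section the matrix is $\Mn$. All our formulas have the form $\lambda\wedge\theta$, where $\lambda$ is an LTL formula and
\[
\theta=\Diamond\bigl(\pp\wedge\cnext(\ret\wedge\neg\pp)\bigr).
\]
On encodings, $\theta$ says that some procedure is called with $\pp$ and returns without it.

The plan is as follows. The formula $\lambda$ describes words whose two halves can be aligned by the parser in two ways, and $\theta$ tells which alignment occurs. A visible specification cannot observe the alignment. It can only infer it, by finding a pair of symbols on which the other alignment would block. We arrange that finding such a pair amounts to finding an error in a purported computation.

\subsection{Two Alignments of a Table}

Let $T$ be a deterministic linear bounded machine with tape alphabet $\Gamma$, blank $\blank\in\Gamma$ and state set $Q$. A \emph{configuration} is a word in $\lm\,\Gamma^*Q\,\Gamma^*\rmk$. A \emph{step} $c\to c'$ preserves the length and the end markers. It depends on, and rewrites, only the state symbol and its two neighbors. There are three distinguished states $q_I,q_M,q_F$. For $d\ge4$ we define two configurations of length $d$:
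\[
I_d=\lm\,q_I\,\blank^{d-3}\rmk,\qquad C_d=\lm\,q_M\,\blank^{d-3}\rmk .
\]

\begin{definition}
The machine $T$ is \emph{two-phase} if the following conditions hold.
\begin{enumerate}
\item $Q$ is the disjoint union of $Q_1\ni q_I$, $\{q_M\}$ and $Q_2\ni q_F$. Steps lead from $Q_1$ to $Q_1\cup\{q_M\}$, and from $\{q_M\}\cup Q_2$ to $Q_2$.
\item If the run from $I_d$ enters $q_M$, then it does so in the configuration $C_d$, and $d$ is a factorial.
\item The run from $C_d$ reaches $q_F$ iff $d$ is not a factorial.
\end{enumerate}
We write $D(T)$ for the set of all $d$ such that the run from $I_d$ enters $q_M$.
\end{definition}

Fix a two-phase machine $T$. No run from any $I_d$ reaches $q_F$. A \emph{table} is a sequence of steps $c_1\to c_1',\dots,c_k\to c_k'$ such that $c_1$ is some $I_d$, the state of $c'_k$ is $q_F$, and $c_j'$ has the same state as $c_{j+1}$ for every $j<k$. Different steps may have different lengths. By condition 1, there is a unique index $\ell<k$ such that $c'_\ell$ and $c_{\ell+1}$ have state $q_M$. A table cannot be a run, so
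\begin{equation}\label{eq:defect}
\text{every table has an index $j<k$ with }c_j'\neq c_{j+1}.
\end{equation}

\noindent\textbf{Symbols.}
Let $\gamma,\gamma_1,\gamma_2$ range over $\Gamma\cup Q\cup\{\lm,\rmk\}$, let $\pi,\pi'\in\{0,1\}$ be \emph{parities}, and let $\varepsilon,\varepsilon'\in\{\text{marked},\text{hidden}\}$. The openers are a hidden symbol $x$, a marked symbol $\$$, and the triples $(\gamma,\pi,\varepsilon)$. The closers are a hidden symbol $\bar x$ and the tuples $(\gamma_1,\gamma_2,\pi,\varepsilon)$, whose components $\gamma_1$ and $\gamma_2$ we call the first and second \emph{track}. The relation $R$ between openers and closers consists of the following pairs:
\begin{itemize}
\item $(x,\bar x)$ and all pairs $\bigl((\gamma,0,\varepsilon),\bar x\bigr)$;
\item all pairs $\bigl((\gamma,\pi,\varepsilon),(\gamma_1,\gamma_2,\pi',\varepsilon')\bigr)$ such that either $\pi\ne\pi'$ and $\gamma=\gamma_1$, or $\pi=\pi'$ and $\gamma=\gamma_2$.
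\end{itemize}
The opener $\$$ is related to nothing.

List the openers as $a_1,\dots,a_N$. The bodies of an opener $a$ and of a closer $b$ are
\[
y_a=\mathit{in}(a)\,o_N\cdots o_1,\qquad y_b=f_1\cdots f_N\,\mathit{out}(b),
\]
where
\[
o_i=\begin{cases}\nx&\text{if }a=a_i,\\ \call\ \han&\text{otherwise,}\end{cases}
\qquad
f_i=\begin{cases}\ret&\text{if }(a_i,b)\in R,\\ \thr\ \ret&\text{otherwise.}\end{cases}
\]
Suppose that $y_b$ is read when the $N+1$ frames of $y_a$ are on top. Then $f_i$ meets the frame of $o_i$, which is protected unless $a=a_i$. So the parser blocks if $(a,b)\notin R$. If $(a,b)\in R$, it closes exactly these frames, and $\mathit{out}(b)$ closes that of $\mathit{in}(a)$.

\smallskip\noindent\textbf{The formula.}
A word of symbols is \emph{well shaped} if it is the reversal of a word $s$ followed by a word $t$, where
\[
s=x^m\,U_0U_1\cdots U_r\,\$,\qquad t=\bar x^{\,n}\,V_1\cdots V_k\qquad(m,n,r\ge0),
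\]
and the \emph{rows} $U_j$ and $V_j$ are as follows.
\begin{itemize}
\item $U_j$ is a word of triples that spells a configuration $u_j$, and the state of $u_0$ is not $q_M$.
\item $V_j$ spells $c_j$ on its first track and $c'_j$ on its second track, where $c_1\to c'_1,\dots,c_k\to c'_k$ is a table.
\item All symbols of $U_j$ and of $V_j$ have parity $j\bmod2$.
\item The symbols of $U_j$ are hidden if $u_j$ has state $q_M$, and marked otherwise. The symbols of $V_j$ are hidden if $j=\ell+1$, and marked otherwise.
\end{itemize}
Rows are delimited by the end markers, the step relation is local, and the parities just alternate from row to row. Hence being well shaped is a first-order property. Let $\lambda_T$ be the LTL formula that Lemma~\ref{lem:fo} gives for it, and put
\[
\varphi_T=\lambda_T\wedge\theta .
\]
This formula is computable from $T$.

\begin{figure}[ht]
\[
\begin{array}{l|cccccc}
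s & x^m & U_0 & U_1 & \cdots & U_{k-1} & U_k\\ \hline
t\text{ in mode }0 & \bar x^{\,m} & V_1 & V_2 & \cdots & V_k & \\
t\text{ in mode }1 & \bar x^{\,m} & \bar x^{\,|u_0|} & V_1 & \cdots & V_{k-1} & V_k
\end{array}
\]
\caption{The two alignments. The parser checks the first track of the rows $V_j$ in mode 0, and the second track in mode 1.}
\label{fig:modes}
\end{figure}

\begin{lemma}\label{lem:modes}
An encoding of a well-shaped word is compatible iff one of the following holds.
\begin{description}
\item[Mode 0.] $n=m$, $r\ge k-1$, and $u_{j-1}=c_j$ for $1\le j\le k$.
\item[Mode 1.] $n=m+|u_0|$, $r\ge k$, and $u_j=c'_j$ for $1\le j\le k$.
\end{description}
It satisfies $\theta$ in mode 1, and does not satisfy $\theta$ in mode 0.
\end{lemma}

\begin{proof}
Say that the $i$-th symbol of $t$ \emph{faces} the $i$-th symbol of $s$. By the choice of the bodies, the encoding is compatible iff all facing pairs are in $R$. In either mode they are (see Figure~\ref{fig:modes}).

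Conversely, let all facing pairs be in $R$. Nothing faces $\$$, so $|t|<|s|$. The first symbol of $V_1$ has $\lm$ on both tracks, so it faces the first symbol of some $U_i$. Since $\bar x$ cannot face a symbol of $U_1$, we have $i\in\{0,1\}$. By the parities, $U_i$ is compared with the first track of $V_1$ if $i=0$, and with the second track if $i=1$. Each of these words ends with its only $\rmk$, so they have the same length and are equal. The first symbol of $V_2$ then faces the first symbol of $U_{i+1}$, and the argument repeats. We obtain mode $i$.

Finally, $\theta$ holds iff a hidden closer faces a marked opener. In mode 1, the symbols of $U_0$ are marked and are faced by $\bar x$. In mode 0, every $\bar x$ faces $x$, and $V_{\ell+1}$ faces $U_\ell$, which spells $c_{\ell+1}$ and is therefore hidden.
\end{proof}

\subsection{When a Translation Exists}

By Lemma~\ref{lem:modes}, translating $\varphi_T$ means telling the two modes apart. We give one condition under which this is impossible, and two under which it is possible.

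\begin{lemma}\label{lem:none}
If $D(T)$ is infinite, then no visible specification is equivalent to $\varphi_T$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be a deterministic VPA for any tagging, and take $\eta$ and $\omega$ from Lemma~\ref{lem:pump}. Since $D(T)$ is an infinite set of factorials, it contains a multiple $d$ of $\omega$ with $d\ge\omega+3$. As $d$ is a factorial greater than $1$, the number $2d$ is not a factorial. So the steps of the run from $I_d$ to $C_d$, followed by those of the run from $C_{2d}$ to $q_F$, form a table. In this table $c'_j=c_{j+1}$ for all $j<k$ other than $\ell$.

Let $z_1$ be the well-shaped word with this table and with
\[
m=d,\qquad n=2d,\qquad r=k,\qquad u_0=I_d,\qquad u_j=c'_j\quad(1\le j\le k).
\]
It is in mode 1. Let $z_0$ be obtained from $z_1$ by changing $n$ to $d$ and $u_\ell$ from $C_d$ to $C_{2d}$. It is in mode 0. Thus $\eta(z_0)$ and $\eta(z_1)$ are compatible, and only the second satisfies $\varphi_T$.

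The words $z_0$ and $z_1$ differ only in the lengths of two runs of hidden symbols. The blanks of $U_\ell$ number $2d-3$ in $z_0$ and $d-3$ in $z_1$, and the symbols $\bar x$ number $d$ in $z_0$ and $2d$ in $z_1$. All these lengths are at least $\omega$, and both differences are multiples of $\omega$. By Lemma~\ref{lem:pump}, $\mathcal A$ accepts both encodings or neither.
\end{proof}

\begin{lemma}\label{lem:nwtl}
If $D(T)$ is finite, then $\varphi_T$ is equivalent to an NWTL formula under $\tau_\pp$.
\end{lemma}

\begin{proof}
In an encoding of a well-shaped word, the relation $\mu$ of $\tau_\pp$ links the block of the $i$-th marked symbol of $t$ with the block of the $i$-th marked symbol of $s$, whenever both exist. Consider the following two properties.
\begin{itemize}
\item[$\alpha$:] Some linked pair consists of $\$$ and a closer, or of an opener $(\gamma,\pi,\varepsilon)$ and a closer whose first track is not $\gamma$.
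\item[$\beta$:] For some $d\in D(T)$, the hidden row $U_j$ of least index spells $C_d$, and the first track of the hidden row of $t$ does not spell $C_d$.
\end{itemize}
Both are first-order properties of the nested word; for $\beta$ this uses the finiteness of $D(T)$. By (F2), $\lambda_T\wedge(\alpha\vee\beta)$ is expressible in NWTL. It remains to show that a compatible encoding of a well-shaped word satisfies $\alpha\vee\beta$ iff it is in mode 1.

In mode 0, facing symbols are both marked or both hidden. So linked symbols face each other, and $\alpha$ fails. The hidden row of $s$ with least index is $U_\ell$, and $u_\ell=c_{\ell+1}$. So $\beta$ fails too.

Now assume mode 1, and suppose that $\alpha$ fails. Among $U_0,\dots,U_k$ only $U_\ell$ is hidden. The marked symbols of $s$ therefore spell a word that begins with $u_0\cdots u_{\ell-1}u_{\ell+1}\cdots u_k$ and ends with $\$$. The first tracks of the marked symbols of $t$ spell $c_1\cdots c_\ell\,c_{\ell+2}\cdots c_k$. Since $\alpha$ fails, the latter word is a prefix of the former. The end markers give $u_{j-1}=c_j$ for all $j\le k$ other than $\ell+1$. Together with $u_j=c'_j$, this yields $c'_j=c_{j+1}$ for all $j<k$ other than $\ell$.

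So the first $\ell$ steps form a run from some $I_d$ that enters $q_M$. Hence $d\in D(T)$ and $u_\ell=c'_\ell=C_d$. By \eqref{eq:defect} we have $c_{\ell+1}\ne C_d$, and $\beta$ holds.
\end{proof}

\begin{lemma}\label{lem:ltl}
If there is an $H$ such that, for every $d$, the run from $I_d$ has fewer than $H$ steps, then $\varphi_T$ is equivalent to an LTL formula.
\end{lemma}

\begin{proof}
Write $c\sim c'$ if the two words are equal after truncation to their first $H+2$ symbols. We claim that every table has an index $j<k$ with $j\le H$ and $c'_j\not\sim c_{j+1}$.

Suppose not, and let $\rho_1=c_1,\rho_2,\dots$ be the run from $c_1$. The state symbol of $\rho_j$ is among its first $j+1$ symbols. Let $j\le\min(k,H)$ and assume $\rho_j\sim c_j$. Then $\rho_j$ and $c_j$ have the same state symbol in the same place, with the same neighbors. Since $c_j$ has a successor, so does $\rho_j$, and $\rho_{j+1}\sim c'_j$. If $j<k$, it follows that $\rho_{j+1}\sim c_{j+1}$. By induction the run has at least $\min(k,H)$ steps, so $k<H$. But then $\rho_{k+1}\sim c'_k$ shows that the run reaches $q_F$, which is impossible. This proves the claim.

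Consider the property that $u_j\not\sim c_{j+1}$ for some $j$ with $1\le j<k$ and $j\le H$. It fails in mode 0, where $u_j=c_{j+1}$. By the claim it holds in mode 1, where $u_j=c'_j$. It concerns boundedly many symbols of boundedly many rows, so it is first-order. Apply Lemma~\ref{lem:fo} to its conjunction with being well shaped.
\end{proof}

\subsection{Undecidability and Succinctness}

Recall that halting on the empty input is $\Sigma^0_1$-complete, and that finiteness of a recursively enumerable set is $\Sigma^0_2$-complete. In particular, the latter problem is not decidable with an oracle for the former \cite{Soare}.

\begin{theorem}\label{thm:degrees}
Over $\Mn$, the following holds for OPTL formulas, and also for those of the form $\lambda\wedge\theta$ with $\lambda$ in LTL.
\begin{enumerate}
\item Having an LTL equivalent is $\Sigma^0_1$-complete.
\item For every fixed tagging, having an NWTL equivalent is $\Sigma^0_1$-hard.
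\item Having an NWTL equivalent under $\tau_\pp$ is $\Sigma^0_2$-complete, and so is having one under some tagging.
\end{enumerate}
Items 2 and 3 also hold with VPAs in place of NWTL formulas.
\end{theorem}

\begin{proof}
LTL is a fragment of OPTL, so by (F3) one can enumerate LTL formulas and test each for equivalence. This gives the upper bound in item 1. In item 3, the question is whether there exists a specification that agrees with the formula on all compatible words. Compatibility and agreement are decidable for a single word, so the question is in $\Sigma^0_2$.

For the lower bounds we describe the first phase of a two-phase machine. The second phase just tests, in linear space, that $d$ is not a factorial.

Given a Turing machine $E$ with a one-way infinite tape, let $T_E$ simulate $E$ on the empty input. For each simulated step it claims one more cell, and it works only within the claimed cells. If $E$ halts before the cells run out, $T_E$ stops. Otherwise $T_E$ tests whether $d$ is a factorial. If so, it erases the tape and enters $C_d$, and if not, it stops. Every run from an $I_d$ is finite. If $E$ halts, then for all large $d$ the machine never sees $\rmk$ and stops after the same number of steps. So Lemma~\ref{lem:ltl} applies, and $\varphi_{T_E}$ has an LTL equivalent, hence an NWTL and a VPA equivalent under every tagging. If $E$ does not halt, then $D(T_E)$ is infinite, and by Lemma~\ref{lem:none} there is no equivalent visible specification. This proves the lower bounds in items 1 and 2.

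Given a machine $E$ that enumerates a set $W$ without repetitions, let $T'_E$ test whether $d=i!$ for some $i$ such that $E$ outputs an element at its $i$-th step. If so, it erases the tape and enters $C_d$, and if not, it stops. The test needs space $O(d)$, so it fits on the tape after enlarging $\Gamma$. The set $D(T'_E)$ is finite iff $W$ is finite. Lemmas~\ref{lem:none} and~\ref{lem:nwtl} now give the lower bounds in item 3.
\end{proof}

We pass from these reductions to lower bounds on size by Hartmanis's argument \cite{Hartmanis}. See \cite{BG} for its use at higher Turing degrees.

\begin{theorem}\label{thm:size}
Let $f\colon\mathbb N\to\mathbb N$, and let the matrix be $\Mn$.
\begin{enumerate}
\item If $f$ is computable, then some formula $\varphi=\lambda\wedge\theta$ has an LTL equivalent, but every equivalent visible specification has size greater than $f(|\varphi|)$.
\item If $f$ is computable with an oracle for the halting problem, then some formula $\varphi=\lambda\wedge\theta$ has an NWTL equivalent under $\tau_\pp$, but every equivalent visible specification has size greater than $f(|\varphi|)$.
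\end{enumerate}
\end{theorem}

\begin{proof}
Inequivalence of a given visible specification and a given OPTL formula is semi-decidable, by searching for a compatible word on which they differ.

Suppose that item 1 fails for $f$. Then $E$ does not halt iff all of the finitely many visible specifications of size at most $f(|\varphi_{T_E}|)$ are inequivalent to $\varphi_{T_E}$. This makes non-halting semi-decidable, a contradiction.

Suppose that item 2 fails for $f$. Then $E$ enumerates a finite set iff some visible specification of size at most $f(|\varphi_{T'_E}|)$ is equivalent to $\varphi_{T'_E}$. With the oracle we can compute this bound and test each candidate. This decides a $\Sigma^0_2$-complete problem with an oracle for the halting problem, again a contradiction.
\end{proof}

Item 1 gives a non-recursive gap between OPTL and NWTL under every tagging, including the one that follows the names of the labels. It cannot be strengthened to the functions of item 2, because by Theorem~\ref{thm:degrees} and (F3) the halting oracle can find a shortest LTL equivalent or determine that none exists.

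\section{Executions without Unmatched Returns}\label{sec:wf}

The construction above relies on the parser blocking as soon as two symbols disagree. Over $\Mw$ the parser blocks only when it runs out of frames. An exception that misses its handler merely discards more frames than expected. This still allows us to test inequalities between numbers, and hence to simulate lossy counter machines.

A counter machine has $k\ge1$ counters and finitely many instructions, each with a source and a target state. An instruction $J$ increments a counter, decrements a counter, or tests a counter for zero. Let $e(J)\in\{-1,0,1\}^k$ be its effect. In the lossy semantics, counters may decrease before and after each instruction. Thus $J$ leads from $u\in\mathbb N^k$ to $u'\in\mathbb N^k$ iff $u'\le u+e(J)$ componentwise, and $u'_i=0$ in case $J$ tests counter $i$. We use Schnoebelen's theorem \cite{Sch}: no primitive recursive procedure decides, given such a machine and two distinct states $q_{\mathrm{in}}$ and $q_{\mathrm{out}}$, whether there is a lossy run from $(q_{\mathrm{in}},0)$ to $(q_{\mathrm{out}},0)$.

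\begin{theorem}\label{thm:wf}
Over $\Mw$, no primitive recursive procedure decides whether an OPTL formula has an NWTL equivalent under some tagging. The same holds for the fixed tagging $\tau_\pp$, and for VPAs in place of NWTL formulas.
\end{theorem}

\begin{proof}
From a counter machine we build a formula $\varphi$ that has an NWTL equivalent under $\tau_\pp$ if there is no lossy run, and no equivalent visible specification if there is one.

\smallskip\noindent\textbf{Symbols.}
Every symbol has a \emph{bit}. The bodies of an opener $a$ and of a closer $b$ are
\[
y_a=\mathit{in}(a)\ \han^{\mathrm{bit}(a)},\qquad y_b=\thr^{\mathrm{bit}(b)}\ \mathit{out}(b).
\]
So an opener contributes one frame, which is protected iff its bit is $1$. A closer with bit $0$ closes the topmost frame. A closer with bit $1$ closes the topmost protected frame and discards those above it. The parser blocks if the required frame does not exist.

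There are a hidden opener $x$ and a hidden closer $\bar x$, both with bit $0$. The other closers are marked, and there is one of them, $\bar a$, for each marked opener $a$. For a word $s$ of openers, let $g(s)$ be obtained by deleting the hidden symbols and replacing each marked $a$ by $\bar a$.

In this proof, a word is \emph{well shaped} if it is the reversal of
\[
s=x^m\,Z\,E_l\,O_l\,E_{l-1}\cdots E_1\,O_1\,E_0
\]
followed by $\bar x^{\,n}t$, where $t$ is any word of marked closers and $s$ is built from the following data:
\begin{itemize}
\item a path $J_1,\dots,J_l$ of instructions from $q_{\mathrm{in}}$ to $q_{\mathrm{out}}$;
\item vectors $u^0,\dots,u^l,v^1,\dots,v^l\in\mathbb N^k$ such that $u^0=u^l=0$, and $u^j_i=0$ whenever $J_j$ tests counter $i$.
\end{itemize}
Each row $E_j$ or $O_j$ consists of $k$ \emph{segments}, one for each counter. The bits are given below, where underlined openers are hidden and the others are marked.
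\[
\begin{array}{l|l|l}
 & \text{bits of the openers} & \text{bits of their image under }g\\ \hline
Z & 1\,0^{3k-1} & 1\,0^{3k-1}\\[2pt]
i\text{-th segment of }E_j,\ j\ge1 & 0^{u^j_i}\,111 & 0^{u^j_i+1}\,11\\[2pt]
i\text{-th segment of }O_j & 0^{v^j_i}\,\underline{0}^{\,1+e(J_j)_i}\,101 & 0^{v^j_i}\,101\\[2pt]
i\text{-th segment of }E_0 & \underline{111} & \text{empty}
\end{array}
\]
An opener records the kind of its row, the instruction $J_j$ and the counter $i$ where these apply, and its place in $Z$ or in its segment. All the leading marked zeros of a segment count as one place. There are thus finitely many symbols, and being well shaped is first-order. Let $\lambda$ be the formula that Lemma~\ref{lem:fo} gives for this property.

\smallskip\noindent\textbf{The formulas.}
For a marked symbol $b$, let $\iota_b$ be an LTL formula that holds, in an encoding, exactly at the $\pp$-positions of the blocks $\blk b$. Put
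\[
\varphi=\lambda\ \wedge\ \Box\bigwedge_{a}\bigl(\iota_a\to\cnext\iota_{\bar a}\bigr)\ \wedge\ \Box\bigl((\ret\wedge\pp)\to\cback\pp\bigr),
\]
where $a$ ranges over the marked openers. This formula is computed primitive recursively from the machine.

Let $\psi$ say that $\lambda$ holds and $t=g(s)$. Under $\tau_\pp$, the equality means that $\mu$ matches all calls and returns and links each $a$ with an $\bar a$. So $\psi$ is expressible in NWTL by (F2).

If $\varphi$ holds, then every marked opener $a$ is closed by an $\bar a$, and every marked closer closes a marked opener. Frames are removed in the order of $s$, so $t=g(s)$. Moreover $n\le m$, since otherwise an $\bar x$ closes the first frame of $Z$.

Conversely, let $\psi$ hold and $n\le m$. The first closer of $g(Z)$ discards the remaining frames of $x^m$ and closes the first frame of $Z$. From then on every closer closes its own opener. Indeed, its bit is at most the bit of that opener, and the hidden zeros of each segment of $O_j$ are discarded by the closer of the $1$ that follows them. So the word is compatible and satisfies $\varphi$. We have shown that, on compatible words,
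\begin{equation}\label{eq:wf}
\varphi\text{ holds}\iff\psi\text{ holds and }n\le m .
\end{equation}

\noindent\textbf{The shifted alignment.}
Let $\psi$ hold and $n>m$. We claim that compatibility implies
\begin{equation}\label{eq:lossy}
u^j\le v^j+e(J_j)\quad\text{and}\quad v^j\le u^{j-1}\qquad(1\le j\le l),
\end{equation}
and that for $n=m+1$ these inequalities imply compatibility.

The closers $\bar x^{\,n}$ remove the only protected frame of $Z$. The row $E_l$ has bits $1^{3k}$, so after $g(Z)$ all of $E_l$ is gone. For $n=m+1$ nothing beyond it is gone. Now pair the segments of $g(E_j)$ with those of $O_j$, and the segments of $g(O_j)$ with those of $E_{j-1}$. In order of occurrence this gives pairs $(t_1,s_1),(t_2,s_2),\dots$, each of which has bits
\[
(0^{\alpha}\,11,\ 0^{\beta}\,101)\qquad\text{or}\qquad(0^{\alpha}\,101,\ 0^{\beta}\,111).
\]
The inequalities \eqref{eq:lossy} say precisely that $\alpha\le\beta$ in every pair.

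If $\alpha\le\beta$ and $t_h$ starts with the first frame of $s_h$ on top, then it removes exactly $s_h$. This proves the second part of the claim.

For the first part, assume that the parser does not block. If all frames before $s_h$ are gone when $t_h$ starts, then all of $s_h$ is gone when $t_h$ ends. By induction this holds for every $h$. Suppose that $\alpha>\beta$ in the $h$-th pair, or that the first $1$ of $s_h$ is already gone when $t_h$ starts. After the closers $0^\alpha$, what remains of $s_h$ is a suffix of $01$ in the first kind of pair, and a suffix of $11$ in the second kind. This cannot absorb the closers $11$ or $101$, respectively. So the last closer of $t_h$, whose bit is $1$, closes a protected frame beyond $s_h$. Hence the first $1$ of $s_{h+1}$ is gone when $t_{h+1}$ starts. The situation repeats up to the last pair, where there is no frame beyond the segment. This contradiction proves the claim.

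\smallskip\noindent\textbf{Conclusion.}
The inequalities \eqref{eq:lossy} make $u^0,\dots,u^l$ a lossy run. So if there is no lossy run, every compatible model of $\psi$ has $n\le m$, and by \eqref{eq:wf} the formula $\psi$ is equivalent to $\varphi$.

If there is a lossy run $u^0,\dots,u^l$, put $v^j=u^{j-1}$, so that \eqref{eq:lossy} holds. Given a deterministic VPA for any tagging, take $\eta$ and $\omega$ from Lemma~\ref{lem:pump}. Consider the two well-shaped words with $t=g(s)$, $m=2\omega$, and $n=\omega+1$ or $n=2\omega+1$. Their images under $\eta$ are both compatible, and only the first satisfies $\varphi$. By Lemma~\ref{lem:pump} the VPA accepts both or neither, so it is not equivalent to $\varphi$.
\end{proof}

\section{Complete Matrices}\label{sec:complete}

Filling the empty cell of $\Mn$ invalidates both completeness results of Theorem~\ref{thm:degrees}. This follows from classical results on deterministic pushdown automata.

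\begin{proposition}\label{prop:complete}
Over a complete matrix, it is decidable whether an OPTL formula has an LTL equivalent, and the length of the shortest one has a computable bound. Having an NWTL equivalent, under a fixed tagging or under some tagging, is recursively enumerable.
\end{proposition}

\begin{proof}
Every word is compatible, so equivalence is equality of languages. By (F3), the language of the formula is accepted by a deterministic pushdown automaton. One can decide whether this language is regular and, if it is, construct a finite automaton for it \cite{Stearns}. By (F1) one can then decide whether it is LTL-definable and find a formula. Taking the maximum over the finitely many OPTL formulas of each length gives the bound.

For NWTL, enumerate the formulas and taggings. Turn each candidate into a deterministic VPA by (F2), and use the decidability of equivalence of deterministic pushdown automata \cite{Sen}.
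\end{proof}

The promise expressed by the empty cell can itself be written in OPTL. Over the unmodified matrix $\Mc$, Theorem~\ref{thm:degrees} therefore becomes a result on separation, one level above the regular separability problem of \cite{Kop}.

\begin{corollary}
Over $\Mc$, with two non-structural propositions, the following problem is $\Sigma^0_2$-complete: given OPTL formulas $\varphi_1$ and $\varphi_2$, is there a tagging and an NWTL formula that holds on all models of $\varphi_1$ and on no model of $\varphi_2$? The same holds for separation by a VPA.
\end{corollary}

\begin{proof}
Membership in $\Sigma^0_2$ is as in Theorem~\ref{thm:degrees}. For hardness, represent $\nx$ by $\call$ together with a new proposition $\mathrm n$. The parsers for $\Mc$ and $\Mn$ agree until a position $i$ carrying $\mathrm n$ is popped by a $\thr$ at some position $j$. This happens iff $j=i+1$, or $j$ is the largest position with $\chi(i,j)$. So the models of
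\[
\kappa=\Box\bigl(\mathrm n\to(\call\wedge\neg\lnext\thr\wedge\neg\cnext\thr)\bigr)
\]
represent exactly the words compatible with $\Mn$, with the same chains. Given $\varphi$ over $\Mn$, let $\varphi'$ be obtained by replacing $\call$ by $\call\wedge\neg\mathrm n$ and $\nx$ by $\mathrm n$. The separators of $\kappa\wedge\varphi'$ and $\kappa\wedge\neg\varphi'$ correspond to the specifications equivalent to $\varphi$ over $\Mn$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The linear translation from NWTL into OPTL has no general converse of computable cost, even on the formulas for which a translation exists. One empty cell in the matrix and one matching next operator are enough to show this. Such a formula can be model checked with an operator precedence automaton of exponential size \cite{CMP18}, while the size of the smallest VPA that can replace it has no computable bound. Since OPTL translates effectively into POTL \cite{CMP22}, the undecidability and the non-recursive gaps hold for POTL as well.

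Three questions remain open. We do not know whether the problem of Theorem~\ref{thm:wf} is decidable. Over $\Mn$, for the tagging that treats every $\call$ and $\nx$ as a call and every $\ret$ as a return, we have shown that the NWTL problem is $\Sigma^0_1$-hard, but we have not determined its exact degree. Finally, over complete matrices, Proposition~\ref{prop:complete} does not settle whether the NWTL problem is decidable.

\end{document}
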